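# Optimal Regret for Safe Bayesian Optimization with Flat Constraints and Untrusted Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cumulative regret of maximizing an unknown function $f$ when every action must keep a second unknown function $g$ below a threshold. Existing guarantees for a monotone safety variable require a known positive growth rate for $g$, and their safety depends on a correctly specified kernel. We remove both requirements and identify the quantity that governs the regret. Each action has a *toll*, the regret that must be paid to prove it safe. When safety rests only on monotonicity and slope bounds, the toll is a shortest-path distance. We show that no safe algorithm avoids the tolls, even if it is designed for a single instance, and that one simple algorithm competes with every action whose toll is within a chosen budget. For the squared exponential kernel, this determines the minimax regret of every class of instances, up to polylogarithmic factors and an additive $\tilde O(\sqrt T)$. If $g$ is flat to order $\alpha$, the optimal regret is $\tilde\Theta(T^{1-1/(2\alpha)})$ when the kernel is trusted for safety and $\tilde\Theta(T^{1-1/(3\alpha-1)})$ when it is not. In the trusted case we also find the exact price of not knowing the growth rate.

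## 1 INTRODUCTION

In safe Bayesian optimization, a learner maximizes an unknown function $f$ and must keep an unknown function $g$ below a threshold $h$ in every round. Most guarantees in this area concern a final recommendation. Cumulative regret is harder to control, because the measurements that prove a good action safe may have to be taken at poor ones.

Losalka and Scarlett (2024) obtained sublinear cumulative regret when actions have the form $(s,\mathbf x)$ and $g$ increases in the scalar $s$. Their theorems need two further things. First, $g$ must grow at least at a known rate $L_g'>0$, and $f$ at most at a known rate $L_f$. This excludes even $g=s^2$. Second, safety rests on a known kernel and a known bound on the reproducing kernel Hilbert space (RKHS) norm. They argue informally that some growth condition is unavoidable, and they ask which structures besides monotonicity would help.

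We answer both questions with one criterion. An action near the optimum is useful only if its safety can be established at a moderate cost in regret. We define this cost, prove that every safe algorithm pays it, and give an algorithm that pays little more without knowing the route in advance. Monotonicity and growth rates matter only through this cost.

**Motivating Applications:** In dose finding, it is often credible that toxicity increases with the dose and cannot rise arbitrarily fast. A *lower* bound on the slope is less credible, since dose-response curves flatten. An RKHS norm bound is difficult to justify in any application, including controller tuning (Fiedler et al., 2024). One would therefore like safety to rest on the credible facts alone, with a Gaussian process (GP) used only to guide the search.

**Related Work:** SafeOpt (Sui et al., 2015) and its successors (Turchetta et al., 2019; Berkenkamp et al., 2021; Prajapat et al., 2024) bound the time needed to explore the region reachable with a fixed margin. Cumulative regret bounds are known under particular sufficient conditions, such as very smooth kernels (Amani et al., 2021), linear constraints (Pacchiano et al., 2021), a safe fallback policy (Wendl et al., 2026), and monotonicity with $f=g$ (Losalka and Scarlett, 2023). Sridharan and Yoo (2024) treat general constraint classes through a worst-case trade-off between loss and information.

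The closest work is Losalka and Scarlett (2024), whose upper bound we recover for smooth kernels in Theorem 3. Fiedler et al. (2024) proposed basing safety on a Lipschitz bound and leaving exploration to the GP. They prove safety under bounded noise but give no regret bound. Wang et al. (2022) escalate along monotone Lipschitz curves to identify the best of finitely many drugs, allowing a small overshoot. Our step-by-step tests follow these two papers.

We also use several established ideas. These are pricing information in units of regret (Graves and Lai, 1997; Russo and Van Roy, 2018; Foster et al., 2021), enlarging an optimistic bonus to offset a pessimistic safe set (Pacchiano et al., 2021), and switching actions rarely (Abbasi-Yadkori et al., 2011; Calandriello et al., 2022). Our trade-off for unknown growth resembles the one for unknown smoothness in unconstrained bandits (Locatelli and Carpentier, 2018; Hadiji, 2019).

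**Contributions:**

1. We give an algorithm that needs no growth constants and stays safe when the kernel is wrong. When the kernel is right, it competes with every action whose toll is within its budget (Theorem 1).
2. We prove a lower bound in terms of the same tolls, for every instance and every safe algorithm (Theorem 2). For the squared exponential (SE) kernel, the two results characterize every attainable regret level above $\sqrt T$, up to polylogarithmic factors.
3. We find the optimal rates for flat monotone constraints (Theorem 3). Distrusting the kernel leaves the exponent unchanged exactly when the growth is linear.
4. We determine the price of unknown growth when the kernel is trusted (Theorem 4). In particular, not knowing $L_f/L_g'$ squares this factor in the regret.

## 2 PROBLEM STATEMENT

Let $\mathcal D$ be a finite set of actions, such as an arbitrarily fine grid. In round $t\le T$ the learner plays $a_t$ and observes $y_t^f=f(a_t)+\epsilon_t^f$ and $y_t^g=g(a_t)+\epsilon_t^g$. Each noise term is 1-sub-Gaussian conditionally on the past and $a_t$. In the lower bounds, the noise terms are independent standard Gaussians.

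**Goal:** An action is *safe* if $g(a)\le h$. Let $f^*$ be the largest value of $f$ over all safe actions. The gap, the margin and the regret are
$$\Delta(a)=f^*-f(a),\qquad m(a)=h-g(a),\qquad R_T=\sum_{t=1}^T\Delta(a_t).$$

The knowledge on which safety may rest is a set $\mathcal G$ of functions, all of which are at most $h$ on a nonempty *seed set* $S_0$. An algorithm is **$\delta$-safe** if, for every $g\in\mathcal G$ and every $f$, all $T$ of its actions are safe with probability at least $1-\delta$.

**Assumptions:** An *instance* is a pair $(f,g)$ with $g\in\mathcal G$, $\|f\|_{k_f}\le B_f$ and $\|g\|_{k_g}\le B_g$. We normalize so that $k_f(a,a)\le1$, $k_g(a,a)\le1$ and $m\le1$. Regret is bounded on instances, whereas safety is required on all of $\mathcal G$. We consider two kinds of $\mathcal G$.

*Case 1 (untrusted kernel).* We are given $\mathsf d:\mathcal D^2\to[0,\infty]$ that vanishes on the diagonal and obeys the triangle inequality. It need not be symmetric. We take $\mathcal G$ to be
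$$\mathcal G_{\mathsf d}=\{g':\ g'\le h\text{ on }S_0,\ \ g'(z)\le g'(u)+\mathsf d(u,z)\text{ for all }u,z\}.$$
By enlarging $S_0$, we may assume that $\mathsf d(u,z)>0$ whenever $u\in S_0$ and $z\notin S_0$.

*Case 2 (trusted kernel).* $\mathcal G$ is an arbitrary subset of the ball $\{\|g'\|_{k_g}\le B_g\}$. It may encode any additional structure.

**The monotone setting:** Here $\mathcal D=\{0,\eta,2\eta,\dots,1\}\times\mathcal D_{\mathcal X}$ and $S_0=\{0\}\times\mathcal D_{\mathcal X}$. The actions sharing one $\mathbf x$ form a *column*. We put $\mathsf d((s,\mathbf x),(s',\mathbf x))=L_g(s'-s)_+$, and $\mathsf d=\infty$ between columns. Thus $\mathcal G_{\mathsf d}$ says that $g$ is nondecreasing in $s$ with slope at most $L_g$.

In Case 2 we intersect $\mathcal G_{\mathsf d}$ with the RKHS ball. For the SE kernel, and for Matérn kernels with $\nu>1$, the norm bound already implies a slope bound.

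An instance has **growth $(\alpha,L_f,L_g')$**, where $\alpha\ge1$ and $0<L_g'\le L_g$, if for all $\mathbf x$ and $s'<s$,
$$f(s,\mathbf x)-f(s',\mathbf x)\le L_f(s-s'),\qquad g(s,\mathbf x)-g(s',\mathbf x)\ge L_g'(s-s')^\alpha. \tag{1}$$
Losalka and Scarlett (2024) assume $\alpha=1$. Our first two theorems assume neither (1) nor monotonicity.

**Tolls:** In Case 1, the *slack* of a step from $u$ to $z$ is $\phi(u,z)=m(u)-\mathsf d(u,z)$. If it is positive, then both actions are safe, and about $\phi(u,z)^{-2}$ samples at $u$ prove that $z$ is safe. The **toll** of $a$ is
$$C(a)=\min\ \sum_{i<n}\frac{\Delta(u_i)}{\phi(u_i,u_{i+1})^2}. \tag{2}$$
The minimum is over paths $u_1\in S_0,u_2,\dots,u_n=a$ with positive slacks, and it is infinite if there are none. Informally, climbing a column costs about $L_g\int\Delta/m^3\,ds$.

In Case 2, say that a set $A$ of safe actions *$b$-certifies* $z$ if every $g'\in\mathcal G$ satisfying
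$$b\,(g'(u)-g(u))^2\le\Delta(u)\quad\text{for all }u\in A \tag{3}$$
has $g'(z)\le h$. Start from $S_0$ and add $b$-certified actions until none remain. The result $\mathcal S(b)$ grows with $b$. It contains only safe actions, because $g$ itself satisfies (3). The toll is $C(a)=\inf\{b>0:a\in\mathcal S(b)\}$.

The two tolls are related as follows. Suppose that $\mathcal G\subseteq\mathcal G_{\mathsf d}$ and that a step with positive slack has $\Delta(u)/\phi(u,z)^2\le b$. Then (3) at $u$ gives $g'(z)\le g(u)+\phi(u,z)+\mathsf d(u,z)=h$. Hence, along any path as in (2), the Case 2 toll satisfies
$$C(a)\le\max_{i<n}\frac{\Delta(u_i)}{\phi(u_i,u_{i+1})^2}. \tag{4}$$
Trusting the kernel therefore replaces a sum by at most a maximum.

In both cases seeds have toll zero, and we define
$$G(b)=\min\{\Delta(a):C(a)\le b\},\qquad V_T=\min_a\max\{C(a),\,T\Delta(a)\}. \tag{5}$$

## 3 PROPOSED ALGORITHM

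**Gaussian Process Model:** For each of $f$ and $g$ we use the posterior
$$\mu_t(a)=k_t(a)^\top(K_t+I)^{-1}\mathbf y_t,\qquad \sigma_t^2(a)=k(a,a)-k_t(a)^\top(K_t+I)^{-1}k_t(a),$$
where $K_t=[k(a_i,a_j)]_{i,j\le t}$, $k_t(a)=[k(a_i,a)]_{i\le t}$, and $\mathbf y_t$ lists the observations. We write $\mathrm{UCB}=\mu+\beta\sigma$, $\mathrm{LCB}=\mu-\beta\sigma$ and $w=2\beta\sigma$, with superscripts $f$ and $g$.

**Algorithm Design:** The algorithm, Toll-UCB, takes a *budget* $b>0$ and works in epochs. All posterior quantities in an epoch are those computed at its start. The acquisition function is
$$\mathtt{acq}(a)=\mathrm{UCB}^f(a)+w^f(a)+4b\,w^g(a)^2. \tag{6}$$
The last term is quadratic in the width, so $b$ acts as a price offered for information about $g$. Each epoch has three steps, and the algorithm stops after round $T$.

1. Find the largest $v$ for which some $a$ in the candidate set $S(v)$, defined below, has $\mathtt{acq}(a)\ge v$. Call this $a$ the *target*.
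2. In Case 1 only, test a path to the target.
3. Play the target $\lceil1/\max\{\sigma^f(a)^2,\sigma^g(a)^2\}\rceil$ times, or until the end if both variances vanish.

**Case 1: Untrusted kernel.** Let $\hat\phi(u,z)=h-\mathrm{UCB}^g(u)-\mathsf d(u,z)$. The set $S(v)$ consists of the endpoints of paths $u_1\in S_0,\dots,u_n$ with $\hat\phi_i:=\hat\phi(u_i,u_{i+1})>0$ and
$$\sum_{i<n}\frac{(v-\mathrm{LCB}^f(u_i))_+}{\hat\phi_i^2}\le8b. \tag{7}$$

Let $q=8\ln(2T/\delta)$. To test the chosen path, go through $i=1,\dots,n-1$ in order. Play $u_i$ for $\lceil q/\hat\phi_i^2\rceil$ rounds, and continue only if these new observations of $g$ average at most $\mathrm{UCB}^g(u_i)+\hat\phi_i/2$. If a test fails, play a seed in all remaining rounds.

Dijkstra's algorithm computes $S(v)$, which shrinks as $v$ increases. Step 1 can therefore be done by bisection. A tolerance of $1/T$ adds at most 1 to the regret.

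**Case 2: Trusted kernel.** Call $g'\in\mathcal G$ *plausible* if $\mathrm{LCB}^g\le g'\le\mathrm{UCB}^g$ everywhere. For every $v$, the candidate set is the set $S$ of actions that are safe under all plausible $g'$. When $\mathcal G$ is convex, membership in $S$ is a convex program.

## 4 THEORETICAL RESULTS

Let $\gamma_T^f$ and $\gamma_T^g$ be the maxima of $\frac12\ln\det(I+K_T)$ over sequences of $T$ actions, for the two kernels. We use the following known bound (Abbasi-Yadkori, 2012, Theorem 3.11; see also Chowdhury and Gopalan, 2017). Any other valid $\beta^f,\beta^g$ may be substituted.

**Lemma 1.** *Let $\|f\|_{k_f}\le B_f$ and $\beta^f=B_f+\sqrt{2(\gamma_T^f+1+\ln(2/\delta))}$. For any sampling rule, with probability at least $1-\delta/2$, we have $|f(a)-\mu_t^f(a)|\le\beta^f\sigma_t^f(a)$ for all $a$ and $t\le T$. The same holds for $g$.*

Define $U_T=8\beta^f\sqrt{T\gamma_T^f}$, which is the usual order of the GP-UCB regret bound without constraints. Define also
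$$\Gamma=1+64(\beta^g)^2\gamma_T^g+\begin{cases}16q\,(1+4\gamma_T^f+4\gamma_T^g)&\text{in Case 1,}\\0&\text{in Case 2.}\end{cases}$$
All proofs are in Appendix A.

**Theorem 1.** *In both cases, Toll-UCB is $\delta$-safe for every $b>0$. On every instance, with probability at least $1-2\delta$,*
$$R_T\le U_T+\Gamma b+T\,G(b).$$

**Theorem 2.** *On every instance, every $\delta$-safe algorithm has*
$$R_T\ge\frac{V_T}{2\ln(4T)}.$$
*This holds with probability at least $1-8\sqrt\delta$ in Case 1, and at least $1-2|\mathcal D|\sqrt\delta$ in Case 2.*

Theorem 2 does not require the algorithm to have low regret on any other instance. It applies even to an algorithm whose designer has guessed $f$ and $g$ exactly. In Case 2 it needs $\delta$ of order $|\mathcal D|^{-2}$, which changes the upper bound only by a factor logarithmic in $|\mathcal D|$.

Since $TG(b)\le V_T$ whenever $b\ge V_T$, the two theorems give the following.

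**Corollary 1.** *Let $\mathcal M$ be any set of instances and let $V=\sup_{\mathcal M}V_T$. With $b=\max\{V,1\}$, Toll-UCB has regret at most $U_T+(\Gamma+1)b$ throughout $\mathcal M$. No $\delta$-safe algorithm has worst-case regret below $V/(2\ln(4T))$ on $\mathcal M$. The probabilities are those of Theorems 1 and 2.*

For the SE kernel on a bounded set in fixed dimension, $\gamma_T$ is polylogarithmic in $T$ (Srinivas et al., 2012). Hence $\Gamma=\tilde O(1)$ and $U_T=\tilde O(\sqrt T)$. Up to logarithmic factors, **a class permits regret $R\ge\sqrt T$ if and only if each of its instances has an action with gap at most $R/T$ and toll at most $R$.**

We now specialize to the monotone setting, with $\eta\le1/(4L_g\sqrt T)$. The lower bounds use $h=0$, $\mathcal D_{\mathcal X}=\{0,\dots,K\}$, and the kernel
$$k((s,x),(s',x'))=e^{-(s-s')^2/8}\cdot\tfrac12\big(1+\mathbb 1\{x=x'\}\big) \tag{8}$$
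for both functions. This is an SE kernel when $K\le1$, and in general $\gamma_T=\tilde O(K+1)$. In these lower bounds $\alpha$ is an integer, $L_g\ge\alpha+2$, and $B_f,B_g$ exceed a constant depending only on $\alpha$.

**Theorem 3.** *On an instance with growth $(\alpha,L_f,L_g')$, Toll-UCB satisfies (i) or (ii) with probability at least $1-2\delta$. Implied constants depend only on $\alpha$.*

*(i) In Case 1, with $b$ tuned to the growth parameters,*
$$R_T\le U_T+O\bigg(L_fT\Big(\frac{\Gamma L_g}{(L_g')^3T}\Big)^{\frac1{3\alpha-1}}\bigg).$$

*(ii) In Case 2, for every $b>0$,*
$$R_T\le U_T+2\Gamma b+L_fT\Big(\frac{4L_f}{(L_g')^2b}\Big)^{\frac1{2\alpha-1}}. \tag{9}$$
*With $b$ tuned, the right-hand side is $U_T+O\big(L_fT\,(\Gamma/((L_g')^2T))^{1/(2\alpha)}\big)$.*

*(iii) Conversely, for $K=0$ there is a fixed instance with growth $(\alpha,1,\frac12)$ that has $V_T=\Omega(T^{1-1/(3\alpha-1)})$ in Case 1 and $V_T=\Omega(T^{1-1/(2\alpha)})$ in Case 2.*

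For $\alpha=1$, the tuned bound in (ii) is $U_T+O((L_f/L_g')\sqrt{\Gamma T})$. This has the same order as the refined bound of Losalka and Scarlett (2024). Part (i) keeps the $\sqrt{\Gamma T}$ rate without relying on the kernel for safety.

The last theorem shows that a choice of budget cannot be avoided.

**Theorem 4.** *Consider Case 2 with kernel (8), $K\ge1$ and $\delta\le1/10$. Suppose that a $\delta$-safe algorithm has $\mathbb P(R_T\le R)\ge9/10$ on every instance with growth $(1,2,\frac12)$. Let $L_g'\le\frac12$ and*
$$r=\Big(\frac{K}{32(L_g')^2R}\Big)^{\frac1{2\alpha-1}},$$
*and assume $8\eta\le r\le1$. Then on some instance with growth $(\alpha,2,L_g')$, the algorithm has $R_T\ge Tr/4$ with probability at least $1/8$.*

For the SE kernel, this matches (9) with $R\approx\Gamma b$, simultaneously for all integers $\alpha$. In particular, the budget $b=\sqrt{T/\Gamma}$ uses no growth constants and gives
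$$R_T\le U_T+\big(2+4(L_f/L_g')^2\big)\sqrt{\Gamma T}$$
when $\alpha=1$. Theorem 4 shows that the square is necessary for any algorithm with $\tilde O(\sqrt T)$ regret at constant $L_f/L_g'$.

The table lists the optimal exponents of $T$ for the SE kernel on sufficiently fine grids.

| Setting | Exponent | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| Trusted kernel, growth known | $1-\frac1{2\alpha}$ | $1/2$ | $3/4$ |
| Untrusted kernel, growth known | $1-\frac1{3\alpha-1}$ | $1/2$ | $4/5$ |
| Trusted kernel, growth unknown, optimal at $\alpha=1$ | $1-\frac1{4\alpha-2}$ | $1/2$ | $5/6$ |

More generally, with a trusted kernel and exponent $\lambda\in[\frac12,1)$ at $\alpha=1$, the best exponent at order $\alpha$ is $\max\{\lambda,\,1-\lambda/(2\alpha-1)\}$. For large $K$, Theorem 4 shows that $\Gamma$ must grow at least linearly with the information gain, up to logarithmic factors.

## 5 CONCLUSION

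The cumulative regret of safe optimization is governed by the tolls of near-optimal actions. This gives a necessary and sufficient replacement for growth conditions, and it applies whether or not the kernel is trusted for safety.

Our bounds match up to logarithmic factors when the information gain is polylogarithmic. For rougher kernels they contain the usual factors of $\beta$, which we have not shown to be necessary. We have not determined the price of unknown $\alpha$ in Case 1, and we report no experiments.

# Appendix

## A PROOFS

### A.1 Proof of Theorem 1

Step 1 is well defined. Seeds belong to every $S(v)$, and for each action the feasible values of $v$ form a closed set that is bounded above.

#### A.1.1 Safety

In Case 2, Lemma 1 makes $g$ plausible in every epoch with probability at least $1-\delta/2$. Every target is then safe.

In Case 1, call a test at $u_i$ *accurate* if its average is within $\hat\phi_i/2$ of $g(u_i)$. Its length and tolerance are fixed before it starts. It is therefore inaccurate with conditional probability at most $2e^{-q/8}=\delta/T$. At most $T$ tests start, so all completed tests are accurate with probability at least $1-\delta$.

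If an accurate test passes, then $g(u_i)\le\mathrm{UCB}^g(u_i)+\hat\phi_i=h-\mathsf d(u_i,u_{i+1})$. Hence $g(u_{i+1})\le h$. Every path starts at a seed, so every action played is safe. This argument uses only $g\in\mathcal G_{\mathsf d}$.

For the rest of the proof, fix an instance. Assume that both bounds of Lemma 1 hold and that all tests are accurate, which has probability at least $1-2\delta$. Since $g\le\mathrm{UCB}^g$, no test fails.

#### A.1.2 Optimism

Let $a^\circ$ attain $G(b)$, and put $v^\circ=f(a^\circ)=f^*-G(b)$. We show that every epoch has $v\ge v^\circ$. Since $\mathrm{UCB}^f\ge f$ and $v^\circ\le f^*$, we have $\mathtt{acq}(a^\circ)\ge v^\circ$ and
$$\mathtt{acq}(u)<v^\circ\quad\Longrightarrow\quad w^f(u)+4b\,w^g(u)^2<\Delta(u). \tag{10}$$

**Case 1.** Take a path $u_1,\dots,u_n=a^\circ$ of cost at most $b$ in (2), and write $\phi_i$ for its slacks. Let $j$ be the first index with $\mathtt{acq}(u_j)\ge v^\circ$. For $i<j$, (10) gives
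$$v^\circ-\mathrm{LCB}^f(u_i)\le\Delta(u_i)+w^f(u_i)\le2\Delta(u_i).$$

Each term of (2) is at most $b$, so (10) also gives $4b\,w^g(u_i)^2<\Delta(u_i)\le b\phi_i^2$. Hence
$$\hat\phi_i\ge\phi_i-w^g(u_i)\ge\phi_i/2.$$
The sum (7) at level $v^\circ$ along $u_1,\dots,u_j$ is therefore at most $8\sum_{i<j}\Delta(u_i)/\phi_i^2\le8b$. Thus $u_j\in S(v^\circ)$, and $v\ge v^\circ$.

**Case 2.** Suppose that $\mathtt{acq}<v^\circ$ throughout $S$. Every plausible $g'$ has $|g'-g|\le w^g$, so (10) gives $4b(g'-g)^2\le\Delta$ on $S$. Any action that is $4b$-certified by a subset of $S$ is thus safe under all plausible $g'$, and so belongs to $S$.

By induction, $\mathcal S(4b)\subseteq S$. Since $C(a^\circ)<4b$, we get $a^\circ\in S$. This contradicts $\mathtt{acq}(a^\circ)\ge v^\circ$.

#### A.1.3 Bounding the cumulative regret

By optimism, every action $u$ played in an epoch satisfies
$$\Delta(u)\le G(b)+\big(v-\mathrm{LCB}^f(u)\big)_+. \tag{11}$$
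We show that the last term sums to at most $U_T+\Gamma b$.

Let $n_e$ be the number of rounds spent in step 3 of epoch $e$. For either kernel, let $\sigma_e^2$ be the posterior variance at that epoch's target. Then $n_e\sigma_e^2\le2$.

Apply the chain rule for $\ln\det(I+K)$ to the subsequence of step 3 rounds. Omitting the other observations can only increase posterior variances, so $\sum_e\ln(1+n_e\sigma_e^2)\le2\gamma_T$. Since $y\le2\ln(1+y)$ on $[0,2]$,
$$\sum_en_e(\sigma_e^f)^2\le4\gamma_T^f,\qquad\sum_en_e(\sigma_e^g)^2\le4\gamma_T^g. \tag{12}$$

**Targets.** A target has $v\le\mathtt{acq}(a)$, so
$$v-\mathrm{LCB}^f(a)\le4\beta^f\sigma_e^f+16b(\beta^g\sigma_e^g)^2.$$
By Cauchy–Schwarz and (12), the step 3 rounds contribute at most $U_T+64b(\beta^g)^2\gamma_T^g$.

**Tests.** We have $\hat\phi_i\le m(u_i)\le1$, so test $i$ lasts at most $2q/\hat\phi_i^2$ rounds. By (7), the tests in one epoch contribute at most $16qb$. Every epoch but the last has $n_e((\sigma_e^f)^2+(\sigma_e^g)^2)\ge1$. By (12), there are at most $1+4\gamma_T^f+4\gamma_T^g$ epochs.

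Adding the two contributions proves the theorem. ∎

### A.2 Proof of Theorem 2

Let $\mathcal F_t$ be generated by the algorithm's internal randomness and the first $t$ pairs of observations. Thus $a_{t+1}$ is $\mathcal F_t$-measurable. We keep $f$ fixed and write $\mathbb P_g$ for the law under safety function $g$. The following is a standard change of measure.

**Lemma 2.** *Let $N\le T$ be a stopping time. If $E\in\mathcal F_N$ and $\sum_{t\le N}(g(a_t)-g'(a_t))^2\le1$ on $E$, then $\mathbb P_g(E)^2\le e\,\mathbb P_{g'}(E)$.*

*Proof.* Put $\xi_t=g(a_t)-g'(a_t)$ and $\epsilon_t=y_t^g-g'(a_t)$. The likelihood ratio of $\mathbb P_g$ to $\mathbb P_{g'}$ on $\mathcal F_n$ is $\Lambda_n=\exp\sum_{t\le n}(\xi_t\epsilon_t-\xi_t^2/2)$. Under $\mathbb P_{g'}$, the process $\Lambda_n^2\exp(-\sum_{t\le n}\xi_t^2)$ is a martingale with mean one. Hence $\mathbb E_{g'}[\Lambda_N^2\mathbb 1_E]\le e$. Now apply Cauchy–Schwarz to $\mathbb P_g(E)=\mathbb E_{g'}[\Lambda_N\mathbb 1_E]$. ∎

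Write $V=V_T$, which is finite because seeds have toll zero. With probability at least $1-\delta$, all actions played are safe and so have nonnegative gaps. This settles $V=0$, and we assume $V>0$.

#### A.2.1 Case 1

**One alternative for each toll level.** Fix $c\in(0,V)$ that is not the toll of any action. Let $Z_c=\{z:C(z)>c\}$, and let $\tau_c$ be the first round in which an action of $Z_c$ is played. Define
$$E_c=\bigg\{\tau_c\le T\ \text{ and }\ \sum_{t<\tau_c}\frac{\Delta(a_t)}{c-C(a_t)}<1\bigg\}.$$
We claim that $\mathbb P_g(E_c)\le\sqrt{e\delta}$. We may assume $Z_c\ne\emptyset$. For $\zeta>0$, put
$$g_c(u)=\max\Big\{g(u),\ \max_{z\in Z_c}\big[h+\zeta-\mathsf d(u,z)\big]\Big\}.$$

The triangle inequality gives $g_c(u')\le g_c(u)+\mathsf d(u,u')$. Since $Z_c$ contains no seed, $g_c\le h$ on $S_0$ for small $\zeta$. Thus $g_c\in\mathcal G_{\mathsf d}$. All of $Z_c$ is unsafe under $g_c$, so $\mathbb P_{g_c}(E_c)\le\delta$.

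Now let $C(u)<c$. If $z\in Z_c$ and $\phi(u,z)>0$, then (2) gives $c<C(z)\le C(u)+\Delta(u)/\phi(u,z)^2$. Consequently,
$$\lim_{\zeta\downarrow0}\,(g_c(u)-g(u))^2=\max_{z\in Z_c}\phi(u,z)_+^2\le\frac{\Delta(u)}{c-C(u)}.$$
There are finitely many action sequences. For small enough $\zeta$, we therefore have $\sum_{t<\tau_c}(g_c(a_t)-g(a_t))^2\le1$ throughout $E_c$. Lemma 2 with $N=\min\{\tau_c-1,T\}$ proves the claim.

**Integrating over levels.** By Fubini's theorem and Markov's inequality, with probability at least $1-4\sqrt{e\delta}$ the levels $c\in(0,V)$ at which $E_c$ occurs have total length at most $V/4$. Assume this, and assume that all actions played are safe. The total failure probability is at most $4\sqrt{e\delta}+\delta\le8\sqrt\delta$.

If every action played has toll below $V$, then each has $T\Delta\ge V$ by (5). In that case $R_T\ge V$.

Otherwise $\tau_c\le T$ for every $c<V$. Remove from $(0,V)$ the finitely many toll values, the levels at which $E_c$ occurs, and the $T$ intervals $[C(a_t),\,C(a_t)+V/(4T))$. The remaining set has length at least $V/2$. At each remaining level,
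$$1\le\sum_{t=1}^T\frac{\Delta(a_t)}{c-C(a_t)}\ \mathbb 1\Big\{\frac V{4T}\le c-C(a_t)\le V\Big\}.$$
Integrating over $c$ gives $V/2\le R_T\ln(4T)$.

#### A.2.2 Case 2

Let $b=V/2$. No action $z\notin\mathcal S(b)$ is $b$-certified by $\mathcal S(b)$. We can therefore fix $g_z\in\mathcal G$ with $g_z(z)>h$ and $b(g_z-g)^2\le\Delta$ on $\mathcal S(b)$.

Let $\tau$ be the first round outside $\mathcal S(b)$, and let $E_z=\{\tau\le T,\ a_\tau=z,\ R_{\tau-1}\le b\}$. On this event,
$$\sum_{t<\tau}(g_z(a_t)-g(a_t))^2\le R_{\tau-1}/b\le1.$$
Safety gives $\mathbb P_{g_z}(E_z)\le\delta$, so Lemma 2 gives $\mathbb P_g(E_z)\le\sqrt{e\delta}$.

There are at most $|\mathcal D|-1$ such $z$. With probability at least $1-2|\mathcal D|\sqrt\delta$, no $E_z$ occurs and all actions played are safe. If the algorithm leaves $\mathcal S(b)$, then $R_T\ge R_{\tau-1}>V/2$. If it does not, every action played has toll below $V$, and $R_T\ge V$ as before. ∎

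### A.3 Proof of Theorem 3

#### A.3.1 Upper bounds

**Lemma 3.** *Assume (1), and let $r\ge1$ or $L_g'r^\alpha\ge4L_g\eta$. Then $G(b)\le L_fr$ whenever*
$$b\ge b_1(r):=\frac{2^{3\alpha+2}L_fL_g}{(L_g')^3}\,r^{2-3\alpha}\ \text{ in Case 1,}\qquad b\ge b_2(r):=\frac{4L_f}{(L_g')^2}\,r^{1-2\alpha}\ \text{ in Case 2.}$$

*Proof.* Let $(s_*,\mathbf x_*)$ be a safe maximizer. By (1), the action at distance $\rho$ below it has $\Delta\le L_f\rho$ and $m\ge L_g'\rho^\alpha$. If $r\ge s_*$, the seed of that column suffices.

Otherwise start at that seed. While the remaining distance $\rho$ exceeds $r$, move up by the largest multiple $\ell$ of $\eta$ that is at most $L_g'\rho^\alpha/(2L_g)$. Then
$$\frac{L_g'\rho^\alpha}{4L_g}\le\ell\le\frac\rho2,\qquad\phi\ge\frac{L_g'\rho^\alpha}2.$$
The cost of this step is at most
$$\frac{4L_f}{(L_g')^2}\,\rho^{1-2\alpha}\ \le\ \frac{16L_fL_g}{(L_g')^3}\int_{\rho-\ell}^{\rho}y^{1-3\alpha}\,dy. \tag{13}$$

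The path ends at a distance in $(r/2,r]$, where the gap is at most $L_fr$. The right-hand sides of (13) sum to at most $b_1(r)$, which proves Case 1. Each left-hand side is at most $b_2(r)$, so (4) proves Case 2. ∎

For (i), take $r^{3\alpha-1}=\Gamma L_g/((L_g')^3T)$ and $b=b_1(r)$. If $r<1$, then
$$(L_g'r^\alpha)^3=\Gamma L_gr/T\ge L_g'r^\alpha/T,$$
so $L_g'r^\alpha\ge T^{-1/2}\ge4L_g\eta$. Lemma 3 therefore applies. Since $\Gamma b=2^{3\alpha+2}L_fTr$, Theorem 1 gives (i).

For (ii), let $r_0^{2\alpha}=\Gamma/((L_g')^2T)$. Then $L_g'r_0^\alpha\ge4L_g\eta$ and $\Gamma b_2(r_0)=4L_fTr_0$. Define $r_b$ by $b_2(r_b)=b$, and apply Lemma 3 with $r=\max\{r_0,r_b\}$.

If $r_b\ge r_0$, then $TG(b)\le L_fTr_b$, which is the last term of (9). Otherwise $TG(b)\le L_fTr_0\le\Gamma b/4$. Theorem 1 gives (9) in both situations, and $b=b_2(r_0)$ gives the tuned bound.

#### A.3.2 Lower bounds

Let $\omega(s)=e^{-s^2/8}$ and $\psi(s)=s\,\omega(s)$. On $[0,1]$, for integers $j\ge1$,
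$$\tfrac78\le\omega\le1,\qquad-\tfrac14\le\omega'\le0,\qquad\tfrac12js^{j-1}\le(s^j\omega)'\le js^{j-1}. \tag{14}$$
The expansion $e^{-(s-s')^2/8}=\omega(s)\omega(s')\sum_{j\ge0}(ss')^j/(4^jj!)$ shows that $s^j\omega$ has SE norm at most $2^j\sqrt{j!}$. Under (8), placing a function on all columns, or on just one, multiplies its norm by at most $\sqrt2$. All functions used here and in Section A.4 thus have norms bounded in terms of $\alpha$.

Take one column, with $f=\psi$ and $g(s)=-(1-s)^\alpha\omega(s)$. By (14), this is an instance with growth $(\alpha,1,\frac12)$. With $\rho=1-s$, it has $\Delta\ge\rho/2$ and $m\le\rho^\alpha$. Fix $r\le1/4$. Actions with $\rho>r$ have $T\Delta\ge Tr/2$, and we now bound the tolls of the others.

**Case 1.** An upward step from distance $\rho$ has length $\ell<m/L_g\le\rho/2$. Its cost is at least
$$\Delta/m^2\ge L_g\ell\,\Delta/m^3\ge\ell\rho^{1-3\alpha}.$$
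Any path that ends at distance at most $r$ covers the distances $[r,2r]$ by upward steps, each starting at distance at most $4r$. Its cost is therefore at least $r(4r)^{1-3\alpha}$. Taking $r=T^{-1/(3\alpha-1)}$ gives the claim for large $T$.

**Case 2.** The function $g'=g+3r^\alpha\psi$ belongs to $\mathcal G$. It makes every action with $\rho\le r$ unsafe, because $\psi\ge\frac12$ there. For $b\le r^{1-2\alpha}/18$, it satisfies $b(g'-g)^2\le r/2\le\Delta$ wherever $\rho>r$.

Hence $\mathcal S(b)$ contains no action with $\rho\le r$, and these actions have toll at least $r^{1-2\alpha}/18$. Taking $r=T^{-1/(2\alpha)}$ completes the proof. ∎

### A.4 Proof of Theorem 4

**The instances.** Let $f=0$ on column $0$, and let $f(s,x)=(s-r/2)\,\omega(s)$ for $x\ge1$. Let $g_0(s,x)=\psi(s)$ on every column. For $1\le i\le K$, let $g_i$ agree with $g_0$ except that
$$g_i(s,i)=2L_g'(s^\alpha-r^\alpha)\,\omega(s).$$
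By (14), all these safety functions belong to $\mathcal G$, and $(f,g_0)$ has growth $(1,2,\frac12)$. Using also $s^\alpha-(s')^\alpha\ge(s-s')^\alpha$, each $(f,g_i)$ has growth $(\alpha,2,L_g')$.

**Behavior under $g_0$.** Only actions with $s=0$ are safe, and each such play outside column $0$ costs $r/2$. Let $N_i$ count the plays in column $i$. The event
$$E=\Big\{s_t=0\text{ for all }t\le T,\quad\sum_{i\ge1}N_i\le2R/r\Big\}$$
has probability at least $4/5$. On $E$, at most $K/4$ of the columns $i\ge1$ have $N_i>8R/(Kr)$. By averaging, there is an $i\ge1$ for which $E_i=E\cap\{N_i\le8R/(Kr)\}$ has $\mathbb P_{g_0}(E_i)\ge3/5$.

**Regret under $g_i$.** On $E_i$,
$$\sum_{t\le T}(g_i(a_t)-g_0(a_t))^2=4(L_g')^2r^{2\alpha}N_i\le\frac{32(L_g')^2R\,r^{2\alpha-1}}K=1.$$
Lemma 2 with $N=T$ gives $\mathbb P_{g_i}(E_i)\ge(3/5)^2/e>1/8$.

Under $g_i$, the largest grid point $s\le r$ is safe in column $i$. It has $s\ge7r/8$, so $f^*\ge\frac38\cdot\frac78\,r\ge r/4$. Every action played on $E_i$ has $f\le0$. Hence $R_T\ge Tr/4$ on $E_i$. ∎

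## B DISCUSSION

### B.1 Beyond Monotonicity

Theorems 1 and 2 cover the Lipschitz setting of SafeOpt, with $\mathsf d(u,z)=L\|z-u\|$. They also cover combinations of drugs that are monotone in every dose, with $\mathsf d(u,z)=\sum_jL_j(z_j-u_j)_+$.

For example, suppose that an action can be reached by steps of slack at least $\epsilon$, as in the benchmark of Sui et al. (2015). If $\mathcal G\subseteq\mathcal G_{\mathsf d}$, then (4) bounds its Case 2 toll by $2B_f/\epsilon^2$. With this budget, Theorem 1 bounds the cumulative regret against the best such action by $U_T+2B_f\Gamma/\epsilon^2$.

The proof of Lemma 3 uses (1) only along one route to an optimum. The rates in Theorem 3(i) and (ii) therefore do not require any growth elsewhere.

### B.2 Optimizing for Every $\mathbf x$

Losalka and Scarlett (2024) also seek the best safe value $F(\mathbf x)$ in every column. With $\hat a_t^{(\mathbf x)}$ denoting the current guess in column $\mathbf x$, their regret notions are
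$$R_T'=\sum_t\big(F(\mathbf x_t)-f(a_t)\big),\qquad R_T^{\mathcal X}=\sum_t\max_{\mathbf x}\big(F(\mathbf x)-f(\hat a_t^{(\mathbf x)})\big).$$
Compute tolls within each column, with $F(\mathbf x)$ in place of $f^*$. Let $\bar G(b)$ be the largest of the resulting values of $G(b)$.

Run step 1 separately in each column to obtain a value $v_{\mathbf x}$, a target and a path. In Case 2 the path consists of the target alone. Let $\hat a^{(\mathbf x)}$ maximize $\mathrm{LCB}^f$ on that path. Carry out steps 2 and 3 in the column that maximizes $v_{\mathbf x}-\mathrm{LCB}^f(\hat a^{(\mathbf x)})$.

When the confidence bounds hold, every guess is safe, and Section A.1.2 gives $v_{\mathbf x}\ge F(\mathbf x)-\bar G(b)$ in each column. Hence, for every $\mathbf x$,
$$F(\mathbf x)-f(\hat a^{(\mathbf x)})\le\bar G(b)+v_{\mathbf x}-\mathrm{LCB}^f(\hat a^{(\mathbf x)})\le\bar G(b)+v_{\mathbf x_t}-\mathrm{LCB}^f(a_t).$$
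The last expression also bounds $F(\mathbf x_t)-f(a_t)$. Summing as in Section A.1.3 shows that both $R_T'$ and $R_T^{\mathcal X}$ are at most $U_T+\Gamma b+T\bar G(b)$, with probability at least $1-2\delta$. Lemma 3 applies in each column, so the upper bounds of Theorem 3 hold for these two notions as well.
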